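\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Kohonen neural networks in one dimension:\\ oscillations, chaos and convergence in mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kohonen algorithm with scalar data and a chain of neurons is the one case in which convergence is regarded as understood. The convergence theorems, however, start from ordered weights. We prove that before ordering the algorithm is dynamically universal. For every nontrivial neighborhood function of finite range, and for every Gaussian one, every hyperbolic attractor of a smooth flow occurs in the mean equation, for some number of neurons and an open set of positive densities. With nearest neighbors, five neurons suffice for a limit cycle. In the finite range case we deduce that, for suitable data, no decreasing learning parameter with $\sum\eta(n)=\infty$ gives a.e.\ convergence from random initial weights. We then consider the expected weights. For runs captured by an attracting cycle, the exact condition for their convergence is $\sum\eta(n)^2=\infty$, the opposite of the Robbins--Monro condition. The oscillations persist when the network is trained on a large finite data set.
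\end{abstract}

\section{Introduction}

A clustering of gene expression levels can be given a biological meaning only if it is reproducible. For this reason Bianchi, Calogero and Tirozzi \cite{BCT} classify microarray data one sample at a time, with the one dimensional Kohonen algorithm \cite{Koh}. Here the data are numbers and the neurons form a chain. Each datum attracts the nearest weight, and the weights of the neighboring neurons, by an amount proportional to a learning parameter $\eta(n)$. This is the version of the algorithm with the best theory, and the survey \cite{CFP} describes it as the only one that has been completely analyzed.

That theory has two parts. With a constant learning parameter the weights become ordered, but keep fluctuating. With a suitably vanishing one, weights that are \emph{already ordered} converge. A user starts from random weights and lets $\eta(n)$ vanish, and so is covered by neither part.

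The authors of \cite{BCT} ask which decay of $\eta(n)$ gives almost everywhere (a.e.) convergence, whatever the initial weights and the input sequence. Their simulations suggest that the classical condition $\sum\eta(n)^2<\infty$ is harmful. They leave this unproved, and propose to attack it by finding a Liapunov function, as in simulated annealing. Where a.e.\ convergence fails they average over many runs, relying on the statement that the expected weights converge for every distribution of the data.

We prove three results on these questions.
\begin{enumerate}
\item The mean equation of the one dimensional algorithm can have any hyperbolic attractor, periodic or chaotic (Theorem \ref{thm:univ}). In particular there is no general Liapunov function.
\item For every nontrivial neighborhood function of finite range, there are smooth positive densities for which no learning parameter gives a.e.\ convergence from random initial weights (Theorem \ref{thm:ae}). With positive probability the weights have no limit at all, ordered or not.
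\item The expected weights need not converge either. On an attracting cycle, convergence in mean holds when $\sum\eta(n)^2=\infty$ and is destroyed when $\sum\eta(n)^2<\infty$ (Theorem \ref{thm:mean}). This is a precise sense in which square summability is harmful.
\end{enumerate}

The paper is organized as follows. Section 2 describes the mechanism, defines the algorithm, and states and proves the three theorems. Section 3 shows that five neurons can form a Van der Pol oscillator. Section 4 treats finite data sets, and Section 5 contains the conclusions.

\section{The Kohonen Network}

\subsection{An intuitive description}

Two neurons can be close in two ways: they can be neighbors in the chain, or their weights can be consecutive on the line, so that their clusters share a boundary. In an ordered network the two notions coincide. Raising one weight then tends to raise the others, and this positive feedback excludes stable oscillations.

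In a folded chain, neurons that are far apart may share a boundary. When it moves, data pass from one to the other, and the pull on their chain neighbors changes. Three features of this interaction drive our construction.
\begin{enumerate}
\item Its sign depends on how the chain is folded, and can be negative.
\item Its nonlinearity is the distribution function of the data near the boundary, which is an arbitrary increasing function.
\item It can be made to act in one direction only, by pinning one of the two neurons with a large mass of data.
\end{enumerate}
We use these features to fold the chain into an analog circuit that solves a prescribed differential equation.

\subsection{Exact definition}

The inputs $\xi(1),\xi(2),\dots$ are independent of each other and of the initial weights $\omega(0)\in[0,1]^N$. They have a continuous density $f>0$ on $[0,1]$. The algorithm is
\begin{equation}\label{alg}
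\omega(n+1)=\omega(n)+\eta(n)H(\omega(n),\xi(n+1)),\qquad H_i(w,x)=\Gamma_{iv}\,(x-w_i).
\end{equation}
The \emph{winner} $v=v(w,x)$ is the smallest index minimizing $|x-w_v|$, and $\Gamma_{iv}=\Gamma(|i-v|)$. The neighborhood function is fixed in time and is of one of two types.
\begin{itemize}
\item[(F)] Finite range: $1=\Gamma(0)\ge\dots\ge\Gamma(s)>0$ for some $s\ge1$, and $\Gamma(j)=0$ for $j>s$.
\item[(G)] Gaussian: $\Gamma(j)=q^{j^2}$ for some $0<q<1$.
\end{itemize}
A \emph{learning parameter} is a nonincreasing sequence with $0<\eta(n)<1$ and $\sum\eta(n)=\infty$. (If the sum is finite the weights simply freeze.) We put $t_n=\sum_{j<n}\eta(j)$, and $\mathcal F_n$ denotes the past up to step $n$. As in \cite{BCT}, \emph{convergence in mean} is convergence of $\E\,\omega(n)$.

\subsection{General formulation}

Let $D$ be the set of $w\in(0,1)^N$ with distinct coordinates. For $w\in D$ let $\Pi_v(w)$ be the Voronoi cell of $w_v$, with mass $m_v(w)$ and centroid $c_v(w)$. The \emph{mean equation} is
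\begin{equation}\label{ode}
\dot w=h(w),\qquad h_i(w)=\E H_i(w,\xi)=\sum_v\Gamma_{iv}\,m_v(w)\,(c_v(w)-w_i).
\end{equation}
A \emph{boundary} is a point $b=(w_l+w_r)/2$, where $w_l<w_r$ are consecutive on the line. The indices $l=l(b)$ and $r=r(b)$ need not be consecutive. The jump $u_b=H(w,b-)-H(w,b+)$ has coordinates
\begin{equation}\label{jump}
u_{b,i}=(\Gamma_{il}-\Gamma_{ir})(b-w_i).
\end{equation}
Let $M$ be the diagonal matrix with entries $M_i=\sum_v\Gamma_{iv}m_v>0$. Differentiating the integrals over the cells gives
\begin{equation}\label{jac}
h'(w)z=-Mz+\sum_b f(b)\,\frac{z_l+z_r}{2}\,u_b .
\end{equation}
So $h$ is $C^1$ on $D$, and it is smooth if $f$ is smooth.

\begin{Definition}
A \emph{hyperbolic attractor} of a vector field is a compact invariant set without rest points which is uniformly hyperbolic, has a dense orbit, and attracts a neighborhood uniformly. Its \emph{basin} is the open set of points that it attracts. A field \emph{carries} $\cA$ if it has a hyperbolic attractor that is mapped onto $\cA$ by a homeomorphism preserving oriented orbits.
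\end{Definition}

The simplest example is a linearly stable periodic orbit, which we call an \emph{attracting cycle}. Chaotic examples are the suspension of Smale's solenoid and the geodesic flow of a compact surface of negative curvature, embedded in $\R^d$ as attracting sets. We use the following classical facts.

\begin{Theorem}[see \cite{KH,Fen}]\label{thm:known}
\begin{itemize}
\item[(a)] If a field carries $\cA$, so does every field that is sufficiently $C^1$-close to it on a given compact neighborhood of the attractor. The new attractor lies in that neighborhood.
\item[(b)] Consider a smooth system $\dot x=F(x,y,\alpha)$, $\mu\dot y=G(x,y,\alpha)$ with a finite dimensional parameter $\alpha$. Suppose that $G(x,Y(x),\alpha_0)=0$ for a smooth map $Y$, and that the eigenvalues of $\partial_yG$ at these points have negative real parts. If $F(x,Y(x),\alpha_0)$ carries $\cA$, so does the full system for all $(\mu,\alpha)$ near $(0,\alpha_0)$ with $\mu>0$.
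\item[(c)] If a smooth field $F$ carries $\cA$, so does $\dot x=F(x)$, $\dot y=-My+G(x)$, for $G$ smooth and $M$ diagonal and positive.
\end{itemize}
\end{Theorem}

Part (a) is structural stability. Part (b) is (a) applied on Fenichel's attracting slow manifold, with $\alpha$ counted among the slow variables. In (c) the attractor lifts to the graph of $x\mapsto\int_0^\infty e^{-Mt}G(\Phi_{-t}x)\,dt$, where $\Phi$ is the flow of $F$. In (b) and (c) the new directions join the stable bundle.

\subsubsection{The theorem of universality}

Cottrell and Fort \cite{CF} and Bouton and Pag\`es \cite{BP} proved ordering for a constant learning parameter. Convergence after ordering is due to \cite{CF} for uniform data, and to Bena\"im, Fort and Pag\`es \cite{BFP} for a large class of log-concave densities. It rests on the fact that (\ref{ode}) is a cooperative system on ordered states; see also Sadeghi \cite{Sad}. Erwin, Obermayer and Schulten found stable disordered rest points \cite{EOS1}, and showed that $h$ is not a gradient \cite{EOS2}. Both findings are compatible with convergence of every trajectory. To our knowledge no nonstationary attractor of the one dimensional algorithm has been exhibited before.

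The idea of realizing arbitrary dynamics on an attracting invariant manifold of a restricted system goes back at least to Smale \cite{Sma}. Funahashi and Nakamura \cite{FN} approximated flows by recurrent networks with freely chosen connections, and Lemma \ref{lem:circuit} below is a variant of such constructions. In the Kohonen chain the connections are fixed, and the whole circuit has to be encoded in one density on an interval.

\begin{Theorem}\label{thm:univ}
Let $\Gamma$ be of type {\rm(F)} or {\rm(G)}, and let $\cA$ be a hyperbolic attractor of a smooth vector field on some $\R^d$. There are a number $N$ and a smooth density $f>0$ on $[0,1]$ such that the mean equation (\ref{ode}) on $D$ carries $\cA$. The same holds for every continuous density that is uniformly close enough to $f$.
\end{Theorem}

\begin{remark}
For these densities no continuous function decreases strictly along all nonconstant solutions. The assumption $\Gamma(1)>0$ is necessary, since the winner-take-all algorithm is a gradient method \cite{CFP}.
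\end{remark}

The proof needs three lemmas. The first finds a recurrent network inside (\ref{ode}), by magnifying a neighborhood of a rest point.

\begin{Definition}
A triple $(w^*,m,c)$ is \emph{balanced} if $w^*\in D$, each $m_v$ is positive, each $c_v$ is an interior point of $\Pi_v(w^*)$, and $\sum_v\Gamma_{iv}m_v(c_v-w_i^*)=0$ for all $i$. The masses $m_v$ need not sum to one.
\end{Definition}

\begin{Lemma}\label{lem:density}
Let $(w^*,m,c)$ be balanced, with associated $M$ and $u_b$. For each boundary $b$ let $\sigma_b$ be smooth and nondecreasing, with $\sigma_b(0)=0$. Suppose that
\begin{equation}\label{net}
\dot z=-Mz+\sum_b\sigma_b\Big(\frac{z_l+z_r}2\Big)\,u_b
\end{equation}
carries $\cA$. Then for every small $\varepsilon>0$ there is a smooth positive density whose mean equation carries $\cA$. On its attractor $w=w^*+O(\varepsilon)$ and $c_v(w)=c_v+O(\varepsilon)$.
\end{Lemma}

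\begin{proof}
Let the attractor of (\ref{net}) lie in $|z|_\infty<R$. Take a smooth $\chi\ge0$ of compact support, equal to $1$ on $[-R,R]$. For each $v$ fix two smooth probability densities $\beta_v^-,\beta_v^+$, compactly supported in the interior of $\Pi_v(w^*)$, with means on opposite sides of $c_v$. Put
\[
f(x)=\varepsilon+\sum_b(\chi\sigma_b')\Big(\frac{x-b}{\varepsilon}\Big)+\sum_v\big(a_v^-\beta_v^-(x)+a_v^+\beta_v^+(x)\big).
\]
Choose $a_v^\pm$ so that $\Pi_v(w^*)$ has mass $m_v$ and first moment $m_vc_v$. The first two terms have total mass $O(\varepsilon)$, so these two linear equations have a positive solution for small $\varepsilon$. Normalizing $f$ only rescales time in (\ref{ode}), and we compute without normalizing.

Let $w=w^*+\varepsilon z$ with $|z|_\infty\le R$. The boundary $b$ moves to $b+\varepsilon y_b$, where $y_b=(z_l+z_r)/2$. By balance, the integrals over the old cells contribute $-\varepsilon M_iz_i$ to $h_i(w)$. Adding the intervals swept by the boundaries, we get
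\[
\frac{h_i(w^*+\varepsilon z)}{\varepsilon}=-M_iz_i+\sum_b(\Gamma_{il}-\Gamma_{ir})\int_0^{y_b}\big(b-w_i^*+\varepsilon(y-z_i)\big)\big(\sigma_b'(y)+\varepsilon\big)\,dy .
\]
As $\varepsilon\to0$ this converges in $C^1$ to the field (\ref{net}), and Theorem \ref{thm:known}(a) applies. The swept intervals have mass $O(\varepsilon)$, which gives the claim on the centroids.
\end{proof}

The second lemma supplies balanced triples. Call the neurons of $\cH=\{1,1+k,1+2k,\dots,N\}$ \emph{heavy} and the others \emph{light}. We assume $|\cH|\ge3$, and $k=s+1$ in case (F). Given $m_v>0$ and $c_v\in(0,1)$ for heavy $v$, put
\begin{equation}\label{bar}
\bar M_i=\sum_{v\in\cH}\Gamma_{iv}m_v>0,\qquad \bar w_i=\frac1{\bar M_i}\sum_{v\in\cH}\Gamma_{iv}m_vc_v .
\end{equation}

\begin{Lemma}\label{lem:heavy}
Suppose that each $c_v$, $v\in\cH$, is strictly closer to $\bar w_v$ than to any $\bar w_i$ with $i\ne v$. After an arbitrarily small change of these $c_v$, the data extend to a balanced triple with $c_v=w_v^*$ for light $v$. The light masses and $|w^*-\bar w|$ can be made arbitrarily small.
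\end{Lemma}

\begin{proof}
Define $w^*$ by the linear system
\[
\sum_{v\in\cH}\Gamma_{iv}m_v(c_v-w_i^*)+\sum_{v\notin\cH}\Gamma_{iv}m_v(w_v^*-w_i^*)=0,\qquad i=1,\dots,N.
\]
When the light masses vanish it is diagonal, with solution $\bar w$. Near that point $w^*$ is therefore an analytic function of the light masses and the heavy $c_v$, and the strict inequalities of the hypothesis persist. It remains to arrange $w^*\in D$. For this it suffices that no difference $w_i^*-w_j^*$, $i<j$, vanishes identically.

If the vectors $(\Gamma_{iv})_{v\in\cH}$ and $(\Gamma_{jv})_{v\in\cH}$ are not proportional, then $\bar w_i-\bar w_j$ is a nonzero linear function of the $c_v$. This covers case (G). It also covers case (F), unless $i$ and $j$ are light and lie in the same gap between heavy neurons. In that situation one of $v=j+s$, $v=i-s$ is a light neuron of an adjacent gap. By symmetry take $v=j+s$, so that $\Gamma_{iv}=0$. At zero light masses,
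\[
\frac{\partial(w_j^*-w_i^*)}{\partial m_v}=\frac{\Gamma(s)(\bar w_v-\bar w_j)}{\bar M_j}.
\]
This is a nonzero function of the heavy points, because $v$ and $j$ lie in different gaps.
\end{proof}

The third lemma reduces an arbitrary flow to the kind of circuit that a folded chain can produce.

\begin{Definition}
An \emph{inhibitory circuit} is a system
\begin{equation}\label{circ}
\dot z_a=-\lambda_az_a-\sum_{e:\,a'\to a}\phi_e(z_{a'})
\end{equation}
on the nodes of a finite directed graph, with $\lambda_a>0$ and nondecreasing polynomials $\phi_e$ vanishing at $0$. Each edge joins two different nodes, and each node has at most two incoming and two outgoing edges. The nodes have distinct positions $p_a\in(0,1)$, and a node with two outgoing edges lies between their endpoints.
\end{Definition}

\begin{Lemma}\label{lem:circuit}
Every hyperbolic attractor $\cA$ of a smooth field $V$ on $\R^d$ is carried by an inhibitory circuit.
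\end{Lemma}

\begin{proof}
Translate so that $0\notin\cA$, and change $V$ near $0$ so that $V(0)=0$. By polynomial approximation in $C^1$ and Theorem \ref{thm:known}(a), we may assume that $V$ is a polynomial map with $V(0)=0$.

Consider the operations $x\mapsto-\phi(x)$, with $\phi$ a nondecreasing polynomial vanishing at $0$, and $(x,x')\mapsto-x-x'$. They generate sums and real multiples. They generate squares, since
\[
x^2=\int_0^x(t+\tfrac12)^2dt-\int_0^x(t-\tfrac12)^2dt,
\]
and hence products. So a finite acyclic graph of such operations computes the $d$ outputs $o_i=-V_i(x)-x_i$ from the input nodes $x_1,\dots,x_d$. Add an edge from $o_i$ to $x_i$.

Two negations copy a value, so binary trees of copies reduce all out-degrees to at most two. Then insert two further negation nodes in every edge. The successors of any branching node are now nodes with one incoming and one outgoing edge, and we are free to place them on opposite sides of it.

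Give the input nodes the equations $\dot x_i=-x_i-o_i$. Give a node that performs the operation $-\sum\phi(z_{a'})$ the equation $\mu\dot z_a=-z_a-\sum\phi(z_{a'})$. This is an inhibitory circuit. For fixed $x$ the fast equations have a single rest point, at which every operation is exact. Their Jacobian is triangular with diagonal entries $-1$. The reduced equation is $\dot x=V(x)$, so Theorem \ref{thm:known}(b) applies for small $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Fix an inhibitory circuit carrying $\cA$.

\emph{Step 1: folding the chain.} Label the heavy neurons, in their order along the chain, by the pattern
\[
\text{anchor, node, anchor, spacer, anchor, node, anchor, spacer, \dots, anchor, node, anchor.}
\]
There is one node neuron for each node of the circuit, and we identify the two. Each node has two anchors of its own.

Node $a$ receives the mass $\lambda_a$ and the point $c_a=p_a$. Anchors receive a mass $L$. Spacers receive a mass $\kappa>0$ with $\kappa<\lambda_a|p_a-p_{a'}|$ for all edges $a'\to a$. To each edge $e:a'\to a$ assign a different anchor $A_e$ of $a$, and put
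\[
c_{A_e}=p_{a'}-g\sign(p_a-p_{a'}),
\]
with $g>0$ small. Thus $p_{a'}$ lies between $c_{A_e}$ and $p_a$. The spacers and the remaining anchors receive fixed distinct points, different from all $p_a$. Two edges leaving $a'$ place their anchors on opposite sides of $p_{a'}$. Hence for small $g$ all the heavy points are distinct, and none lies between $c_{A_e}$ and $p_{a'}$.

\emph{Step 2: pinning the light neurons.} Keep $g$ fixed. The symbol $o(1)$ refers to the following limit:
\[
\text{(F):}\ \ k=s+1,\ \ L\to\infty;\qquad\qquad\text{(G):}\ \ k\to\infty,\ \ L=q^{-k(k-1)} .
\]
In both cases $\mu:=1/(L\Gamma(k-1))\to0$. The numbers $\rho_j=\Gamma(k-j)/(L\Gamma(j))$, $0\le j<k$, are nondecreasing in $j$, and $\rho_{k-1}\to0$.

Each light neuron $i$ lies at some lattice distance $j\in[1,k-1]$ from an anchor $A$, and at distance $k-j$ from a node or spacer $B$. We say that $i$ is \emph{attached} to $A$. We claim that
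\begin{equation}\label{pin1}
\bar w_i=c_A+m_B\rho_j\,(c_B-c_A+o(1)),\qquad \bar M_i=L\Gamma(j)(1+o(1)),
\end{equation}
and that for every anchor $A$ and every node or spacer $B$,
\begin{equation}\label{pin2}
\bar w_A=c_A+o(\rho_1),\qquad\bar w_B=c_B+o(1),\qquad\bar M_B=m_B+o(1).
\end{equation}
In case (F) each heavy neuron sees only itself in (\ref{bar}), and
\begin{equation}\label{pin3}
\bar w_i=c_A+\frac{m_B\rho_j}{1+m_B\rho_j}(c_B-c_A).
\end{equation}
In case (G) we have $\rho_j=q^{k(2k-2j-1)}$, so $\rho_{j-1}=q^{2k}\rho_j$. Divide the terms of $\bar M_i$ by the term $L\Gamma(j)$ of $A$. The term of $B$ becomes $m_B\rho_j$. Any other node or spacer is at distance at least $k+j$ and gives $O(q^{4kj}\rho_j)$. Any other anchor is at distance at least $2k-j$ and gives at most $q^{4k(k-j)}\le q^{3k}\rho_j$. The number of heavy neurons is fixed, so (\ref{pin1}) follows. The same bounds with $j=0$ give $\bar w_A-c_A=O(\rho_0)=o(\rho_1)$. The terms of $\bar M_B$ other than $m_B$ are $O(L\Gamma(k))=O(q^k)$. This proves the claim.

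By (\ref{pin1}) and (\ref{pin2}), the hypothesis of Lemma \ref{lem:heavy} eventually holds. Take a balanced triple so close to these data that the two estimates, and all strict inequalities between the $\bar w_i$, remain valid for $w^*$ and $M$.

\emph{Step 3: the active boundaries.} For an edge $e:a'\to a$, let the \emph{sensor} $S_e$ be the neuron attached to $A_e$ whose weight is closest to $p_{a'}$. By (\ref{pin1}) and the choice of $\kappa$, it lies in the chain between $A_e$ and $a$. Its distance $j$ from $A_e$ satisfies $\rho_j=\rho_{k-1}$: this follows from (\ref{pin3}) in case (F), and from $\rho_{k-2}=o(\rho_{k-1})$ in case (G). Since $\Gamma$ is nonincreasing, this forces $\Gamma(k-j)=\Gamma(1)$ and $\Gamma(j)=\Gamma(k-1)$. Therefore
\[
\Gamma_{aS_e}=\Gamma(1),\qquad \mu M_{S_e}\to1 .
\]
By Step 1, the sensor and $a'$ share a boundary $b_e$, and $|b_e-p_{a'}|\to g/2$. The sensor is on the left exactly when $p_a>p_{a'}$. So (\ref{jump}) reads
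\[
u_{b_e,i}=\sign(p_a-p_{a'})\,(\Gamma_{iS_e}-\Gamma_{ia'})(b_e-w_i^*).
\]
Up to errors of size at most $g+o(1)$, it follows that
\begin{equation}\label{coef}
u_{b_e,a}=-\Gamma(1)|p_a-p_{a'}|,\qquad u_{b_e,i}=0\quad\text{for every node }i\ne a .
\end{equation}
Indeed the last factor is small for $i=a'$, and the middle factor is small for nodes other than $a$ and $a'$. Set
\[
\sigma_{b_e}(y)=\frac{\phi_e(2y)}{\Gamma(1)|p_a-p_{a'}|},
\]
and $\sigma_b=0$ at every other boundary.

\emph{Step 4: recovering the circuit.} In (\ref{net}) the nodes and sensors now form a closed subsystem, whose dimension does not depend on $g$, $k$ or $L$. Multiply the sensor equations by $\mu$. The subsystem takes the form of Theorem \ref{thm:known}(b), where $\alpha$ is the list of the coefficients $M_a$, $u_{b_e,a}$ for nodes and $\mu M_S$, $\mu u_{b_e,S}$ for sensors.

Let $\alpha_0$ consist of the values $\lambda_a$ and (\ref{coef}) for nodes, and $1$ and $0$ for sensors. Since $|u_{b,i}|\le1$, we have $|\alpha-\alpha_0|_\infty\le g+o(1)$. At $\alpha_0$ the fast equations are $\mu\dot z_S=-z_S$, and the reduced system is exactly (\ref{circ}). Choose first $g$ small, and then $L$ or $k$ large. The subsystem then carries $\cA$.

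The remaining coordinates are driven by this subsystem as in Theorem \ref{thm:known}(c), so the whole of (\ref{net}) carries $\cA$. Lemma \ref{lem:density} provides $f$. Finally, by (\ref{ode}) and (\ref{jac}), a uniformly small change of $f$ changes $h$ little in $C^1$ on compact subsets of $D$. Theorem \ref{thm:known}(a) gives the last assertion.
\end{proof}

\subsubsection{The theorem on a.e.\ convergence}

We return to the random process. From now on $\cA\subset D$ denotes a hyperbolic attractor of (\ref{ode}) itself, and
\[
\cE=\{\dist(\omega(n),\cA)\to0\}.
\]
It is well known that a stochastic approximation converges with positive probability to any attractor that it can reach at arbitrarily late times \cite{Ben}. The point to be proved here is reachability. The first steps may be large, and a network that has once become ordered never folds again.

\begin{Theorem}\label{thm:ae}
Let $\Gamma$ be of type {\rm(F)}. The density $f$ of Theorem \ref{thm:univ} can be chosen so that the following holds for every learning parameter, whenever $\omega(0)$ has a positive density on $(0,1)^N$.
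\begin{itemize}
\item[(a)] If $\eta(n)\log n\to0$, then $\Prob(\cE)>0$, and a.e.\ on $\cE$ the weights have no limit.
\item[(b)] Otherwise, with probability one the weights have no limit.
\end{itemize}
Thus no learning parameter makes the algorithm converge a.e.
\end{Theorem}

\begin{remark}
Part (b) is an elementary effect of the noise and holds for every positive density. We include it to complete the alternative and claim no novelty for it. It shows that the conditions $\sum\eta(n)=\infty$, $\eta(n)\to0$ in the convergence theorem of \cite{BCT} are too weak for a.e.\ convergence; compare \cite[Section 2]{CFP}. We make no use of that theorem.
\end{remark}

We recall the standard tracking estimate \cite[Section 4]{Ben}. Let $\eta(n)\to0$ and
\[
X(j+1)=X(j)+\eta(j)\big(F(t_j,X(j))+\zeta(j+1)\big)
\]
in $\R^N$, with uniformly bounded martingale differences $\zeta$. Let $x(t)$ solve $\dot x=F(t,x)$ with $x(t_n)=X(n)$, and let $F$ be bounded and Lipschitz in a tube of fixed radius around this solution. For fixed $T,\delta>0$ and large $n$,
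\begin{equation}\label{track}
\Prob\Big(\max_{t_n\le t_j\le t_n+T}|X(j)-x(t_j)|>\delta\ \Big|\ \mathcal F_n\Big)\le2Ne^{-c/\eta(n)} .
\end{equation}
Here $c>0$ depends only on $N,T,\delta$ and the bounds just mentioned. This follows from the maximal Azuma--Hoeffding inequality and Gronwall's lemma, because $\sum\eta(j)^2\le T\eta(n)$ over the window. The right side is summable for every $c>0$ if $\eta(n)\log n\to0$. The next lemma is a standard consequence, valid for both types of $\Gamma$.

\begin{Lemma}\label{lem:capture}
Let $\eta(n)\log n\to0$, and let $K$ be a compact subset of the basin of $\cA$. There is a compact subset $K'$ of the basin such that
\[
\inf_{w\in K}\Prob\big(\cE\text{ occurs and }\omega(j)\in K'\text{ for all }j\ge n\ \big|\ \omega(n)=w\big)\longrightarrow1 .
\]
Almost surely, if $\omega(n)\in K$ infinitely often, then $\cE$ occurs and $\omega(n)$ has no limit.
\end{Lemma}

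\begin{proof}
Enlarge $K$ to a compact neighborhood of $\cA$ in the basin. Let $K'$ be a compact neighborhood, in the basin, of the closure of the forward orbit of $K$. For small $\delta$ choose $T\ge1$ such that all orbits from $K$ stay within $\delta$ of $\cA$ after time $T$. Let $B_j$ be the event that $\omega(j)\in K$ and that the deviation in (\ref{track}), over the window of length $2T+1$ starting at $j$, exceeds $\delta$.

Suppose that $\omega(n)\in K$ and that no $B_j$ with $j\ge n$ occurs. By induction over overlapping windows, the process stays in $K'$, and from time $t_n+T$ on it stays within $2\delta$ of $\cA$. The bounds for $\Prob(B_j)$ are summable. The Borel--Cantelli lemma, applied along a sequence $\delta\to0$, now gives the assertions about $\cE$. It also shows that a limit of $\omega(n)$ in $\cA$ would be a rest point, and $\cA$ has none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
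(a) We use only that $f$ comes from Lemmas \ref{lem:heavy} and \ref{lem:density}, with the perturbation in the former and $\varepsilon$ in the latter small enough. Let $\bar w$ be computed from the final heavy points. Let $K$ be a compact neighborhood of $\cA$ in the basin. By Lemma \ref{lem:capture} it suffices to show that $\Prob(\omega(n)\in K)>0$ for arbitrarily large $n$.

A \emph{move} $(v,x)$ is the update (\ref{alg}) with prescribed winner $v$ and input $x\in(0,1)$. Call it \emph{legal} at $w$ if $x=w_v$, or if $x$ is strictly closer to $w_v$ than to every other weight. We first find arbitrarily long sequences of legal moves that lead from $\bar w$ at time $0$ to the interior of $K$. There are three stages. In each we draw the moves at random, and use (\ref{track}) to select a realization that follows the corresponding mean equation as closely as we wish.

\emph{Stage 1.} Draw a heavy $v$ with probability proportional to $m_v$, and take $x=c_v$. In case (F) we have $\bar w_v=c_v$, and these moves never change a heavy weight. They are therefore legal, however large $\eta(n)$ is. Up to a constant factor the mean equation is $\dot w_i=\bar M_i(\bar w_i-w_i)$. So at any sufficiently late time we can be as close to $\bar w$ as we wish, with $\eta(n)$ as small as the next stages require.

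\emph{Stage 2.} Draw any $v$ with probability proportional to $m_v$. Take $x=c_v$ if $v$ is heavy, and $x=w_v$ if $v$ is light. For $e=w-w^*$ the mean equation is, up to a constant factor,
\[
\dot e_i=-\bar M_ie_i+\sum_{v\notin\cH}\Gamma_{iv}m_v(e_v-e_i).
\]
Hence $|e|_\infty$ decreases exponentially. As $|\bar w-w^*|$ is small, the strict inequalities of Lemma \ref{lem:heavy} hold along the way, and the moves are legal. We arrive as close to $w^*$ as we wish.

\emph{Stage 3.} Fix a solution $\gamma(t)$ in $\cA$. At time $t$ draw $v$ with probability $m_v(\gamma(t))$, and take $x=c_v(\gamma(t))$. The mean equation is
\[
\frac d{dt}(w_i-\gamma_i)=-M_i(\gamma(t))\,(w_i-\gamma_i).
\]
Its solution approaches $\cA$ and stays within $O(\varepsilon)$ of $w^*$. Since $c_v(\gamma(t))=c_v+O(\varepsilon)$, the moves are legal. We arrive in the interior of $K$.

It remains to remove ties. From a state in $D$, a move with given $v$ leads to a state in $D$ for all but finitely many $x$, because $0<\eta(n)<1$. Perturb the initial state into $D$, and then perturb the inputs one after another. Where $x=w_v$ was used, take $x$ very near the perturbed $w_v$. We obtain a true trajectory of (\ref{alg}), with a unique nearest weight at each step, that ends in the interior of $K$. The same holds on an open set of initial states and inputs, and this set has positive probability.

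(b) Suppose that $\eta(n)\log n\ge c>0$ for infinitely many $n$. Fix an interval $J$ with rational endpoints and probability $p\in(0,1)$. For such an $n$, cut $[n/2,n]$ into blocks of $\lfloor\log n/(2\log(1/p))\rfloor$ steps. Each block has all its inputs in $J$ with probability at least $n^{-1/2}$, so some block does with probability tending to one. By monotonicity the sum of $\eta$ over a block is at least a constant $c_J>0$. Hence almost surely, for every $J$, there are arbitrarily late blocks of this kind.

If $\omega(n)\to w$, choose $J$ and $\delta>0$ with $\dist(w_i,J)>2\delta$ for all $i$. During a late block no weight moves away from $J$, and at each step $j$ the winner moves toward it by at least $\delta\eta(j)$. So $\sum_i\dist(\omega_i,J)$ drops by at least $\delta c_J$ infinitely often, contradicting convergence.
\end{proof}

\subsubsection{The theorem on convergence in mean}

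Let the attractor be a cycle. Averaging over runs gives a limit if different runs lose their common phase. The phase receives a random increment of size $\eta(n)$ at each step, so its total variance should be of order $\sum\eta(n)^2$.

We make this precise with the asymptotic phase, or isochron map \cite{Guc}. Giacomin, Poquet and Shapira \cite{GPS} used the same tool to prove phase diffusion for stochastic differential equations with small constant noise. Here the noise vanishes in time, and we must also show that the Kohonen rule always perturbs the phase.

\begin{Theorem}\label{thm:mean}
Let $f$ be any smooth positive density for which (\ref{ode}) has an attracting cycle $\cA\subset D$. Let $\eta$ be a learning parameter with $\eta(n)\log n\to0$.
\begin{itemize}
\item[(a)] Suppose $\sum\eta(n)^2=\infty$. For every starting time and initial law with $\Prob(\cE)>0$, the law of $\omega(n)$ given $\cE$ converges to the invariant probability measure of the cycle. In particular $\E(\omega(n)\mid\cE)$ converges to the time average of the cycle.
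\item[(b)] Suppose $\sum\eta(n)^2<\infty$. Let $K$ be a compact subset of the basin. For all large $n_0$, if the algorithm starts at time $n_0$ from any $w\in K$, then neither $\E\,\omega(n)$ nor $\E(\omega(n)\mid\cE)$ converges.
\end{itemize}
\end{Theorem}

\begin{remark}
So the conditional mean converges for all starting times and states if and only if $\sum\eta(n)^2=\infty$. For $\eta(n)\sim n^{-\alpha}$, $0<\alpha\le1$, this means $\alpha\le1/2$. The rate $\sqrt{6\log n}/(\sqrt n+1)$ recommended in \cite{BCT} falls under (a).
\end{remark}

\begin{proof}
On the basin there is a smooth asymptotic phase $\theta$, with values in $\R/2\pi\mathbb Z$, such that
\begin{equation}\label{phase}
\nabla\theta\cdot h=\Omega ,
\end{equation}
where $2\pi/\Omega$ is the period \cite{Guc,GPS}. Write $\gamma(\vartheta)$ for the point of the cycle with phase $\vartheta$. Near the cycle $|w-\gamma(\theta(w))|\le C\dist(w,\cA)$.

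\emph{Step 1: the phase is noisy.} Let $\Sigma(w)$ be the variance of $\nabla\theta(w)\cdot H(w,\xi)$, and let $\bar\Sigma$ be its time average over the cycle. We claim that $\bar\Sigma>0$.

Put $p(t)=\nabla\theta(\gamma(\Omega t))$. Differentiating (\ref{phase}) gives $\dot p=-(h')^{\mathsf T}p$ along the cycle. Suppose that $\bar\Sigma=0$. Since $f>0$, the piecewise affine function $x\mapsto p(t)\cdot H(\gamma(\Omega t),x)$ is then constant for every $t$. Its jumps $p\cdot u_b$ vanish, so (\ref{jac}) gives $\dot p_i=M_ip_i$. As $M_i>0$ and $p$ is periodic, $p=0$. This contradicts (\ref{phase}).

\emph{Step 2: one step of the algorithm.} Fix an integer $\ell\neq0$ and a compact neighborhood $U$ of the cycle in the basin. Put $\psi=e^{\ii\ell\theta}$ and $H=H(w,\xi)$. By Taylor's formula, uniformly for $w\in U$ and small $\eta$,
\[
\E\,\psi(w+\eta H)=\psi(w)\big(1+\ii\ell\Omega\eta+\eta^2Q(w)\big)+O(\eta^3),
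\]
where $Q=\frac12\E\big[\ii\ell\,\nabla^2\theta(H,H)-\ell^2(\nabla\theta\cdot H)^2\big]$ is smooth. The average $\bar Q$ of $Q$ over the cycle has real part $-\ell^2(\Omega^2+\bar\Sigma)/2$. Hence $\lambda(\eta)=1+\ii\ell\Omega\eta+\eta^2\bar Q$ satisfies
\[
|\lambda(\eta)|^2=1-\ell^2\bar\Sigma\eta^2+O(\eta^3).
\]
By Step 1, $|\lambda(\eta)|\le1-c\eta^2$ for some $c>0$ and all small $\eta$.

Let $\chi$ be a periodic solution of $\Omega\chi'=\bar Q-Q\circ\gamma$, and put $\Psi_\eta=\psi\,(1+\eta\,\chi\circ\theta)$. Expanding the added term to first order and using (\ref{phase}), we obtain
\begin{align}
\E\,\Psi_\eta(w+\eta H)&=\psi\big[(1+\eta\chi(\theta))(1+\ii\ell\Omega\eta)+\eta^2(Q+\Omega\chi'(\theta))\big]+O(\eta^3)\nonumber\\
&=\lambda(\eta)\Psi_\eta(w)+O\big(\eta^3+\eta^2\dist(w,\cA)\big).\label{onestep}
\end{align}

\emph{Step 3: proof of (a).} Fix a large $m$. Let $G_n$ be the event that $\omega(j)\in U$ for $m\le j\le n$, and let $G_\infty=\bigcap_nG_n$. By Lemma \ref{lem:capture}, $\cE$ occurs a.e.\ on $G_\infty$. So $\E[\dist(\omega(n),\cA);G_n]\to0$ by dominated convergence. Put $a_n=\E[\Psi_{\eta(n)}(\omega(n));G_n]$. Then (\ref{onestep}) gives
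\[
|a_{n+1}|\le(1-c\eta(n)^2)|a_n|+o(\eta(n)^2)+C\big(\eta(n)-\eta(n+1)\big)+C\,\Prob(G_n\setminus G_{n+1}).
\]
The last two terms are summable and $\sum\eta(n)^2=\infty$. Hence $a_n\to0$, and so $\E[\psi(\omega(n));G_\infty]\to0$.

As $m\to\infty$ the events $G_\infty$ increase to $\cE$, up to a null set. Thus, given $\cE$, every nonzero Fourier coefficient of the law of $\theta(\omega(n))$ tends to zero. (The values assigned to $\theta$ outside $U$ do not affect the limit.) The phase becomes uniform, and $\omega(n)-\gamma(\theta(\omega(n)))\to0$ on $\cE$. This proves (a).

\emph{Step 4: proof of (b).} Take $K'$ from Lemma \ref{lem:capture} and put $S=\sum_{n\ge n_0}\eta(n)^2$. Until the process leaves $K'$, lift its phase to the real line. By (\ref{phase}), each increment of $\theta(\omega(n))-\Omega t_n$ is a martingale difference of size $O(\eta(n))$ plus a term $O(\eta(n)^2)$. By Doob's inequality, the largest deviation of this quantity from its initial value, up to the exit time, has expectation $O(\sqrt S+S)$.

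With probability tending to one as $n_0\to\infty$, the process never leaves $K'$ and $\cE$ occurs. The weights are bounded. So for every $\delta>0$, all large $n_0$ and all $w\in K$,
\[
\limsup_{n\to\infty}\big|\E\,\omega(n)-\gamma\big(\theta(w)+\Omega(t_n-t_{n_0})\big)\big|\le\delta ,
\]
and the same holds for $\E(\omega(n)\mid\cE)$. Since $t_n\to\infty$ with vanishing increments, both sequences have a limit point within $\delta$ of each point of the cycle. Take $\delta$ smaller than half the diameter of the cycle.
\end{proof}

\section{Study of a network of five neurons}

The general construction uses many neurons. For the classical two neighbor algorithm we can find the smallest network with an attracting cycle of distinct weights.

\begin{Theorem}\label{thm:five}
Let $\Gamma(0)=\Gamma(1)=1$ and $\Gamma(j)=0$ for $j\ge2$. For $N=5$ there is a smooth positive density for which (\ref{ode}) has an attracting cycle in $D$, and the conclusions of Theorems \ref{thm:ae} and \ref{thm:mean} hold. For $N\le4$ no continuous positive density gives an attracting cycle in $D$.
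\end{Theorem}

\begin{proof}
The algorithm commutes with affine changes of the data, so we work on $[-1,3]$. For small $g>0$ take $\cH=\{1,3,5\}$ and
\[
(c_1,c_3,c_5)=(-g,\,2,\,g),\qquad(m_1,m_3,m_5)=(1,\,1,\,1+3g).
\]
Then $\bar w_v=c_v$ for heavy $v$, while $\bar w_2=1-g/2$ and $\bar w_4=1-g+O(g^2)$. The chain has a single fold,
\[
\bar w_1<\bar w_5<\bar w_4<\bar w_2<\bar w_3,
\]
and Lemma \ref{lem:heavy} applies. We use the boundary $b=0$ between neurons 1 and 5, and the boundary $b'=3/2-g/4$ between neurons 2 and 3. At $\bar w$ the coefficients are
\begin{gather*}
\bar M=(1,\,2,\,1,\,2+3g,\,1+3g),\\
u_b=(g,\,-\bar w_2,\,0,\,\bar w_4,\,g),\qquad u_{b'}=(b'+g,\,0,\,0,\,\bar w_4-b',\,0).
\end{gather*}
Fix a small $\nu>0$. Let $\phi$ be smooth and nondecreasing, with $\phi(0)=0$ and $\phi'(y)=3+\nu(1-y^2)$ for $|y|\le3$. Put $\sigma_b=\phi/g$ and $\sigma_{b'}(y)=16gy/3$, and let the other two functions $\sigma$ vanish. With $y=(z_1+z_5)/2$ and $\zeta=gz_2$, four of the equations (\ref{net}) become
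\begin{align*}
\dot z_1&=-z_1+\phi(y)+\tfrac83(b'+g)(\zeta+gz_3), & \dot z_3&=-z_3,\\
\dot z_5&=-(1+3g)z_5+\phi(y), & \dot\zeta&=-2\zeta-(1-g/2)\phi(y).
\end{align*}
This system is regular at $g=0$. There it contains the closed planar system
\[
\dot y=-y+\phi(y)+2\zeta,\qquad\dot\zeta=-2\zeta-\phi(y).
\]
Eliminating $\zeta$ gives $\ddot y+(3-\phi'(y))\dot y+2y=0$. For $|y|\le3$ this is the Van der Pol equation
\[
\ddot y-\nu(1-y^2)\dot y+2y=0 .
\]
For small $\nu$ it has an attracting cycle with amplitude close to $2$ \cite{GH}.

Theorem \ref{thm:known}(c) adds the variables $z_1-z_5$ and $z_3$, and part (a) passes to small $g>0$. Part (c) then adds $z_4$, and part (a) passes from $\bar w$ to a nearby balanced triple. Lemma \ref{lem:density} gives the density. The proof of Theorem \ref{thm:ae} applies to it without change.

Now let $N\le4$. For $N\le2$ all the weights in (\ref{ode}) converge to the mean of $f$. For $N=3,4$ consider a periodic orbit in $D$. The order of its weights is constant, and
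\[
\frac d{dt}(w_2-w_1)=-(m_1+m_2)(w_2-w_1)+m_3(c_3-w_2).
\]
The last term has the sign of $w_3-w_2$. If $w_2-w_1$ had the opposite sign, it would be strictly monotone in time, which is impossible. The same argument applies at the other end of the chain, so the weights are ordered. On each of the two convex sets of ordered states all $u_{b,i}\ge0$, so the system is cooperative by (\ref{jac}). A cooperative system on a convex open set has no attracting cycle \cite{Hir}.
\end{proof}

\section{Application to finite data sets}

In microarray analysis a finite list of expression levels is presented to the network many times \cite{BCT}. For finite data the mean field is locally a gradient, away from the states where a datum lies on a boundary \cite[Section 6.1]{CFP}. One might hope that this removes the oscillations, but it does not.

\begin{Theorem}
Suppose that the mean equation of $f$ has a hyperbolic attractor $\cA\subset D$, and let $K$ be a compact subset of its basin. For almost every sequence $x_1,x_2,\dots$ of independent samples from $f$, the following holds for all large $P$. Draw the inputs uniformly and with replacement from $x_1,\dots,x_P$, and use any learning parameter with $\eta(n)\log n\to0$. Then
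\[
\inf_{w\in K}\Prob\big(\text{the weights have no limit}\ \big|\ \omega(n)=w\big)\longrightarrow1\qquad(n\to\infty).
\]
\end{Theorem}

\begin{proof}
Let $h_P$ be the mean field of the sample. The cells are intervals, so the Glivenko--Cantelli theorem and an integration by parts give $\sup_D|h_P-h|\to0$ almost surely.

As $\cA$ is compact and has no rest point, for small $\delta$ every solution of (\ref{ode}) that starts within $2\delta$ of $\cA$ moves by more than $3\delta$ at some time in $[0,1]$. Fix such a $\delta$, and enlarge $K$ and choose $T$ as in the proof of Lemma \ref{lem:capture}. The difference $h_P-h$ adds only $O(\sup|h_P-h|)$ to the Gronwall bound. So for large $P$ the estimate (\ref{track}) holds with this $\delta$ and the window $2T+1$, where $x(t)$ is still a solution of (\ref{ode}).

As in that proof, with probability tending to one no event $B_j$, $j\ge n$, occurs. The process then eventually stays within $2\delta$ of $\cA$, and it moves by more than $\delta$ in every late window of length one.
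\end{proof}

\section{Conclusion}

The good behavior of the one dimensional Kohonen algorithm depends on the order of the weights, and does not follow from the dimension. A folded chain can reproduce any hyperbolic attractor, and five neurons can already oscillate forever. For neighborhoods of finite range, therefore, no condition on the learning parameter alone guarantees a.e.\ convergence from random initial weights. Averaging over the runs captured by a cycle restores convergence exactly when $\sum\eta(n)^2=\infty$. In practice the simplest remedy is to sort the initial weights, since the algorithm preserves order.

The densities we construct are multimodal, and we give no lower bound for the probability of capture from random initial weights. We do not know whether uniform or log-concave data admit attracting cycles. For a chaotic attractor we have shown that the weights approach it and track its flow, but not that they accumulate on all of it.

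\end{document}
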